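# Function Values Are Almost Optimal Linear Information for Deterministic Approximation of Euclidean Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic algorithms that approximate, with absolute error $\varepsilon$, the fixed point of a $q$-contraction of the Euclidean unit ball in $R^n$. An algorithm may evaluate arbitrary, adaptively chosen linear functionals of the map, such as components, partial derivatives and integrals.

Let $\kappa=1/(1-q)$. For $n\ge2$, $q\ge1/2$ and $\varepsilon\le10^{-4}$ we prove that
$$\Omega\Big(\min\Big\{n\kappa\ln\tfrac1\varepsilon,\ \ \frac{n^2}{\ln n}\big(\ln\tfrac1\varepsilon+\ln\kappa+\ln n\big)\Big\}\Big)$$
functionals are necessary in the worst case. One function value costs $n$ functionals. Hence simple iteration is optimal up to a constant when $n\ge\kappa\ln\kappa$, and the better of simple iteration and the inscribed ellipsoid algorithm is optimal up to a factor $\mathrm O(\ln n)$ throughout this range. We do not determine whether this factor is needed.

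In the same model and range we find the exact order of complexity of contractive linear systems, and we prove a corresponding lower bound for smooth strongly convex minimization.

**Key words:** Fixed points, linear information, lower bounds, inscribed ellipsoid algorithm, linear systems.

## 1 Introduction

To show that a numerical method is optimal, one has to rule out both a better use of its data and a better choice of data. For zeros of univariate functions with a sign change, Sikorski [16] did both: bisection remains optimal when function values may be replaced by arbitrary adaptive linear functionals. We ask the corresponding question for multivariate fixed points.

Let $\mathbb B^n$ be the unit ball of the Euclidean norm $\|\cdot\|$, and let
$$F_n=\{f:\mathbb B^n\to\mathbb B^n\ :\ \|f(x)-f(y)\|\le q\|x-y\|\ \ \forall x,y\},\qquad \kappa=\frac1{1-q}. \tag{1.1}$$
An *$\varepsilon$-approximation* is a point within distance $\varepsilon$ of the fixed point of $f$.

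*Information of cardinality $N$* is a list of real numbers $L_1(f),\dots,L_N(f)$. Each $L_i$ is a linear functional, chosen as an arbitrary function of the earlier numbers. We assume no continuity, and the numbers are exact. An algorithm is any mapping from the information to $R^n$. We let $\mathrm{comp}(n,\varepsilon,q)$ be the least cardinality that yields an $\varepsilon$-approximation for every $f\in F_n$.

This model includes coordinate methods, deterministic sketches, and averages of $f$ over arbitrary measures. On smooth maps it includes derivatives of every order.

Simple iteration (SI) needs at most $\lceil\kappa\ln(1/\varepsilon)\rceil$ function values. Ellipsoid algorithms for $q$ close to 1 were introduced in [17]. Huang and Sikorski [8] gave an inscribed ellipsoid (IE) algorithm that uses
$$\mathrm O\big(n^2(\ln\tfrac1\varepsilon+\ln\kappa+\ln n)\big) \tag{1.2}$$
function values, and conjectured that this is optimal. With Khachiyan [7] they later reduced the count to $\mathrm O(n(\ln\frac1\varepsilon+\ln\kappa))$. Each function value consists of $n$ functionals, so
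$$\mathrm{comp}(n,\varepsilon,q)=\mathrm O\big(\min\{n\kappa\ln\tfrac1\varepsilon,\ n^2(\ln\tfrac1\varepsilon+\ln\kappa)\}\big). \tag{1.3}$$

Earlier lower bounds concern particular oracles.

- For matrix–vector products, the optimality of Krylov methods is due to Traub and Woźniakowski [18], Chou [2] and Nemirovsky [10].
- For function values, Park and Ryu [15] obtained the exact bound in large dimension. Jang and Ryu [9] treated derivatives at a point.
- At high accuracy, Diakonikolas, Guzmán and Martínez-Rubio [3] proved that residual $\delta$ requires $\Omega(n\ln(1/\delta)/\ln n)$ function values, even with randomization. They also report a bound without the factor $\ln n$, attributed to a private communication of Khachiyan.
- In convex minimization, see [11, 14] for gradient oracles. Bounds with an additional factor $n$ are proved in [4] for exact values of the objective, and in [1] for bit and inner product oracles.

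Bounds for vector-valued oracles do not show that each step must consume $n$ numbers. Also, none of these results covers functionals that depend on the map in its whole domain. Our main theorem addresses both points.

Throughout, $c$ and $C$ denote positive absolute constants, and
$$n\ge2,\qquad \tfrac12\le q<1,\qquad 0<\varepsilon\le10^{-4}. \tag{1.4}$$

**Theorem 1.1** *Under (1.4),*
$$\mathrm{comp}(n,\varepsilon,q)\ \ge\ c\,\min\Big\{n\kappa\ln\tfrac1\varepsilon,\ \ \frac{n^2}{\ln n}\big(\ln\tfrac1\varepsilon+\ln\kappa+\ln n\big)\Big\}.$$
*The bound holds already for the $C^\infty$ maps in $F_n$.*

If $n\ge\kappa\ln\kappa$ or $n\ge\kappa\ln(1/\varepsilon)$, this matches (1.3), and SI is optimal up to a constant. In all cases the two bounds differ by at most $\mathrm O(\ln n)$. For $\kappa\ge n$, the expression (1.2) is therefore the number of *scalar* data required, to within that factor.

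**Theorem 1.2** *Assume (1.4). Consider the systems $x=Ax+b$ with spectral norm $\|A\|\le q$ and solution in $\mathbb B^n$. The least number of adaptive linear functionals of $(A,b)$ that deterministically yields an $\varepsilon$-approximation is*
$$\Theta\big(n\min\{n,\ \kappa\ln\tfrac1\varepsilon\}\big).$$

**Theorem 1.3** *Let $n\ge2$, $Q\ge3$ and $0<\varepsilon\le10^{-4}$. Consider $C^\infty$ functions $\varphi$ on $R^n$ with $I\preceq\nabla^2\varphi\preceq QI$ and minimizer in $\mathbb B^n$. A deterministic algorithm that locates the minimizer to within $\varepsilon$ needs, in the worst case, at least*
$$c\,\min\Big\{n\sqrt Q\ln\tfrac1\varepsilon,\ \ \frac{n^2}{\ln n}\big(\ln\tfrac1\varepsilon+\ln n\big)\Big\}$$
*adaptive linear functionals of $\varphi$.*

The restarted accelerated gradient method [12] halves the distance to the minimizer with $\mathrm O(\sqrt Q)$ gradients. Thus Theorem 1.3 is sharp for $n\ge\sqrt Q\ln Q$.

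The proof has two parts. First we build a matrix that shifts a chain of orthonormal vectors, as in [10], adding one link for every $cn$ functionals. A new link has only $n$ parameters, while up to $cn^2$ earlier answers must be preserved. We therefore cancel its effect on those answers in a block that is decoupled from the chain.

Second, after $cn^2$ functionals we restart the problem inside a small ball. Restarts are classical for local oracles [11]. Here the earlier functionals can see inside the ball, so we cancel their response by small changes in other balls.

Section 2 contains the tools. Section 3 describes the adversary for matrices. Section 4 proves the theorems and lists open problems.

## 2 Preliminaries

For a subspace $E\subseteq R^n$, let $M(E)$ be the space of $n\times n$ matrices that vanish on $E^\perp$ and have range in $E$. It carries the Frobenius inner product and norm $\|\cdot\|_F$. We fix
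$$\eta=1/500,\qquad \alpha=\eta^4/2000.$$

If an input depends affinely on a parameter, then information on the input induces information of the same cardinality on the parameter, because the constant terms are known. We use this fact without further comment.

### 2.1 Balanced subspaces and free vectors

Let $P=\sum_i\lambda_i\langle A_i,\cdot\rangle A_i$ be a positive semidefinite operator on $M(E)$. We put
$$R(P)=\sum_i\lambda_i(A_iA_i^T+A_i^TA_i).$$
For symmetric $Y\in M(E)$ we have
$$\mathrm{tr}(R(P)Y)=\mathrm{tr}\big(P\circ(X\mapsto YX+XY)\big). \tag{2.1}$$
So $R$ is well defined, linear and order preserving, and $\mathrm{tr}R(P)=2\,\mathrm{tr}P$.

Let $P_{\mathcal A}$ denote the orthogonal projection onto a subspace $\mathcal A\subseteq M(E)$. We call $\mathcal A$ *$\beta$-balanced* if $R(P_{\mathcal A})\preceq\beta nI$. In that case $\dim\mathcal A\le\beta n^2/2$. Enlarging $\mathcal A$ by $j$ dimensions increases $\beta$ by at most $2j/n$.

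For a unit vector $g\in E$, put $E'=E\cap g^\perp$ and
$$\mathcal X_g=\{ug^T+gv^T:\ u,v\in E\}.$$
Then $M(E)$ is the orthogonal sum of $\mathcal X_g$ and $M(E')$. We call $g$ *free* for $\mathcal A$ if $\|P_{\mathcal A}X\|_F\le\eta\|X\|_F$ for all $X\in\mathcal X_g$.

**Lemma 2.1** *Let $\mathcal A$ be $\beta$-balanced with $\beta\le3\alpha$, and let $V\subseteq E$ have dimension $p\ge n/2$. A uniformly random unit vector $g\in V$ is free for $\mathcal A$ with probability at least $2/3$.*

*Proof.* Let $(A_i)$ be an orthonormal basis of $\mathcal A$, and put $M_g=\sum_iA_igg^TA_i^T$. Then $\|P_{\mathcal A}(ug^T)\|_F^2=u^TM_gu$, and
$$\mathbb EM_g\preceq p^{-1}\sum_iA_iA_i^T\preceq2\beta I.$$

Use an orthonormal basis of $E$ that extends one of $V$. The entry $(a,b)$ of $M_g$ is a quadratic form in $g$ with coefficients $\sum_i(A_i)_{aj}(A_i)_{bl}$. These are entries of the matrix of $P_{\mathcal A}$. The sum of their squares over $a,b,j,l$ is therefore at most $\dim\mathcal A$.

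A quadratic form with matrix $Y$ has variance at most $2\|Y\|_F^2/p^2$ on the unit sphere of $R^p$. Hence
$$\mathbb E\|M_g-\mathbb EM_g\|_F^2\le2\dim\mathcal A/p^2\le4\beta,$$
and $\mathbb E\|M_g\|\le2\beta+2\sqrt\beta$. The same holds for $M_g'=\sum_iA_i^Tgg^TA_i$.

Write $X\in\mathcal X_g$ as $ug^T+gv^T$ with $v\perp g$. By the Cauchy–Schwarz inequality,
$$\|P_{\mathcal A}X\|_F^2\le(\|M_g\|+\|M'_g\|)\,\|X\|_F^2 .$$
The first factor has expectation at most $8\sqrt\beta\le\eta^2/3$. Markov's inequality completes the proof. ∎

**Lemma 2.2** *Let $g$ be free for a $\beta$-balanced subspace $\mathcal A$.*

*(i) There is a linear map $T:\mathcal X_g\to M(E')$ with $X+TX\perp\mathcal A$ and $\|TX\|_F\le2\eta\|X\|_F$ for all $X\in\mathcal X_g$.*

*(ii) The orthogonal projection $\mathcal A'$ of $\mathcal A$ onto $M(E')$ is $2\beta$-balanced.*

*Proof.* Let $\Pi$ be the projection onto $M(E')$, and let $U$ be a linear isometry of a Euclidean space onto $\mathcal A$. Freeness gives $\|(I-\Pi)U\|\le\eta$, so $\Sigma=U^T\Pi U\succeq I/2$.

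Put $T=-\Pi U\Sigma^{-1}U^T$. Then $U^T(X+TX)=0$ and $\|TX\|_F^2\le2\|U^TX\|^2$, which proves (i).

Next, $P_{\mathcal A'}=\Pi U\Sigma^{-1}U^T\Pi\preceq2\Pi P_{\mathcal A}\Pi$. The operator $R(\Pi P_{\mathcal A}\Pi)$ is at most the compression of $R(P_{\mathcal A})$ to $E'$. This proves (ii). ∎

### 2.2 A rescaling lemma

The functionals of an algorithm need not span a balanced subspace. They may, for example, read entire rows. We show that rescaling a few directions restores balance, up to an arbitrarily small tolerance. The determinant argument is a constrained form of the scaling ideas of Forster [5] and Gurvits [6].

**Lemma 2.3** *Let $L$ be a linear map of rank at most $N$ from $M(E)$ to a Euclidean space. Let $\tau>0$, and let $\bar W$ be positive definite on $E$. There are an operator $W$ on $E$ and an $\alpha$-balanced subspace $\mathcal A\subseteq M(E)$ such that*
$$0\prec W\preceq\bar W,\qquad \mathrm{rank}(\bar W-W)\le\frac{4N}{\alpha n},$$
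$$\|L(W^{1/2}XW^{1/2})\|\le\tau\|X\|_F\quad\text{for all }X\in M(E),\ X\perp\mathcal A.$$

*Proof.* Put $L_WX=L(W^{1/2}XW^{1/2})$. Choose $W$ to minimize
$$\ln\det(\tau^2I+L_WL_W^T)-\frac{\alpha n}2\ln\det W$$
over $0\prec W\preceq\bar W$. The minimum exists because the expression tends to infinity as $\det W\to0$. Let
$$P=L_W^T(\tau^2I+L_WL_W^T)^{-1}L_W,\qquad\text{so that }\mathrm{tr}P\le N.$$

If matrices $A_i$ represent the components of $L$, then $L_WL_W^T$ has entries $\mathrm{tr}(A_i^TWA_jW)$. By (2.1), the derivative of the minimized expression along $W^{1/2}(I+sY)W^{1/2}$ at $s=0$ is
$$\mathrm{tr}\big((R(P)-\tfrac{\alpha n}2I)Y\big).$$
It is nonnegative for every feasible direction $Y$.

Every $Y\preceq0$ is feasible, so $R(P)\preceq\frac{\alpha n}2I$. The orthogonal projection onto the range of $W^{-1/2}(\bar W-W)W^{-1/2}$ is also feasible, so
$$\tfrac{\alpha n}2\,\mathrm{rank}(\bar W-W)\le\mathrm{tr}R(P)\le2N.$$

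Let $\mathcal A$ be spanned by the right singular vectors of $L_W$ whose singular values exceed $\tau$. The required inequality holds on $\mathcal A^\perp$. Since $P_{\mathcal A}\preceq2P$, the subspace $\mathcal A$ is $\alpha$-balanced. ∎

### 2.3 A barrier for the spectral norm

We control the spectral norm with the usual logarithmic barrier [13]. For $\|B\|<1$ let
$$\Phi(B)=-\ln\det(I-B^TB),\qquad G(B)=\tfrac14\big[(I-BB^T)^{-1}+(I-B^TB)^{-1}\big].$$

**Lemma 2.4** *Suppose that $\langle\nabla\Phi(B),D\rangle=0$ and $\|G(B)^{1/2}DG(B)^{1/2}\|_F\le1/24$. Then*
$$\|B+D\|<1,\qquad G(B+D)\preceq2G(B),\qquad\Phi(B+D)\le\Phi(B)+1.$$

*Proof.* Put
$$Z=\begin{pmatrix}I&B\\B^T&I\end{pmatrix},\qquad \hat D=\begin{pmatrix}0&D\\D^T&0\end{pmatrix},\qquad Y=Z^{-1/2}\hat DZ^{-1/2}.$$
Then $\Phi(B)=-\ln\det Z$ and $\mathrm{tr}Y=0$. The two diagonal blocks of $Z^{-1}$ add up to $4G(B)$. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal, so $Z^{-1}\preceq8\,\mathrm{diag}(G(B),G(B))$. Hence $\|Y\|_F^2\le128/24^2<1/4$.

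It follows that $Z+\hat D\succeq Z/2$, which gives the first two claims. The third follows by applying $-\ln(1+y)\le-y+y^2$, valid for $|y|\le1/2$, to the eigenvalues of $Y$. ∎

### 2.4 A compensation lemma

The next lemma uses bases of maximal volume, as in the proof of Auerbach's lemma.

**Lemma 2.5** *Let $N,J\ge1$ and $K=JN+1$. Let $Y_1,\dots,Y_K$ be finite dimensional normed spaces, and let $L_j:Y_j\to R^N$ be linear. There are an index $i$ and linear maps $T_j:Y_i\to Y_j$, $j\ne i$, such that*
$$L_i+\sum_{j\ne i}L_jT_j=0,\qquad\|T_j\|\le N/J.$$

*Proof.* Repeat the following $J$ times. Consider the images in $R^N$ of the unit balls of the spaces that remain. From their union choose a basis of its span with maximal volume, and fix a preimage of norm at most 1 for each basis vector. Remove the at most $N$ spaces that contain these preimages.

Some space $Y_i$ is never removed. By Cramer's rule, for $p\in Y_i$ the vector $L_ip$ is a combination of each of the $J$ bases, with coefficients linear in $p$ and of modulus at most $\|p\|$. Replace the basis vectors by their preimages, multiply by $-1/J$, and add over the $J$ bases. The component in $Y_j$ defines $T_jp$. Each $Y_j$ occurs in at most one basis, and at most $N$ times. ∎

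### 2.5 Smooth cutoffs

We write $\mathrm{Lip}$ for the Euclidean Lipschitz constant. Fix a smooth radial function $\chi:R^d\to[0,1]$ with $\mathrm{Lip}\,\chi\le3$, equal to 1 for $\|y\|\le1/2$ and supported in the open unit ball. For $e\in R^d$ put
$$(\Gamma e)(y)=\nabla\big(\chi(y)\,e^Ty\big).$$
Then $(\Gamma e)(y)=e$ for $\|y\|\le1/2$. Also $\mathrm{Lip}(\Gamma e)\le C_1\|e\|$, with $C_1\ge1$ independent of $d$.

For a matrix $A$ and a smooth function $\zeta$ put
$$(\Theta_\zeta A)(y)=\zeta(y)Ay+\tfrac12(y^TAy)\nabla\zeta(y).$$
If $A$ is symmetric, this is the gradient of $\zeta(y)\,y^TAy/2$.

**Lemma 2.6** *For $0<\gamma\le1/16$ there are $\sigma\in[\gamma^C,1/2]$ and smooth functions $\zeta_0,\zeta_1$ with the following properties.*

- *For $\|y\|\le\sigma$ we have $(\zeta_0,\zeta_1)=(1,0)$.*
- *In a neighborhood of $\{\|y\|\ge1\}$ we have $(\zeta_0,\zeta_1)=(0,1)$.*
- *For all $A$ and $i=0,1$ we have $\mathrm{Lip}(\Theta_{\zeta_i}A)\le(1+\gamma)\|A\|$.*

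*Proof.* Let $\zeta(y)=p(\ln\|y\|)$ with $0\le p\le1$. Differentiation shows that the Jacobian of $\Theta_\zeta A$ has norm at most $(p+3|p'|+|p''|)\|A\|$.

Take $p=1+\gamma-e^w$. Here $w$ passes smoothly and monotonically between $\ln\gamma$ and $\ln(1+\gamma)$, in the required direction, with $|w'|,|w''|\le1/5$. An interval of length $\mathrm O(\ln(1/\gamma))$ suffices for this. Then $3|p'|+|p''|\le e^w=1+\gamma-p$. ∎

## 3 The Adversary Algorithm

In this section the unknown input is an $n\times n$ matrix. Let
$$c_0=\alpha\eta^2/200,\qquad n\ge n_0=\lceil1/c_0\rceil,\qquad m=\lfloor c_0n\rfloor.$$
A *chain matrix* with chain $g_0,\dots,g_t$ is a matrix
$$A=\sum_{j=0}^{t-1}g_{j+1}g_j^T+B, \tag{3.1}$$
where the $g_j$ are orthonormal, $B\in M(\{g_0,\dots,g_t\}^\perp)$ and $\|B\|<1$. In particular $\|A\|\le1$.

**Theorem 3.1** *Let $0\le s\le m$ be an integer and let $\delta>0$. For any information of cardinality $sm$ there are two matrices with the same information, within Frobenius distance $\delta$ of chain matrices $A$ and $A'$ respectively. Their chains $g_0,\dots,g_{3m}$ and $g'_0,\dots,g'_{3m}$ satisfy*
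$$g_0=e_1,\qquad g_j=g_j'\ \ (j\le s),\qquad g_i\perp g'_j\ \ (i,j>s).$$

The adversary works in $3m$ rounds. In each of the first $s$ rounds it answers $m$ functionals, and in the later rounds it answers none. Let $\mathcal L_t$ be the orthogonal projection onto the span of the matrices representing the functionals of rounds $1,\dots,t$.

After round $t$ the adversary holds a chain matrix $A_t$, with chain $g_0,\dots,g_t$ and remainder $B_t$. It also holds a nearby matrix $\hat A_t$ that agrees exactly with all answers given.

Put $E_t=\{g_0,\dots,g_t\}^\perp$ and $E_{-1}=R^n$, and fix $\tau=\delta/(6m)$. The adversary maintains an operator $W_t$ on $E_{t-1}$ and a subspace $\mathcal A_t\subseteq M(E_{t-1})$ with these properties.

**(a)** $\Phi(B_t)\le t$ and $\|\hat A_t-A_t\|_F\le2t\tau$.

**(b)** On $E_{t-1}$ we have $0\prec W_t\preceq2G(B_t)^{-1}$ and $\mathrm{rank}(I-W_t)\le n/20$. Also $W_tg_t=g_t$.

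**(c)** $\mathcal A_t$ is $\alpha$-balanced, and $g_t$ is free for $\mathcal A_t$.

**(d)** $\|\mathcal L_t\widetilde X\|_F\le\tau\|X\|_F$ for all $X\in M(E_{t-1})$ with $X\perp\mathcal A_t$.

Here, and throughout round $t+1$, we write $\widetilde X=W_t^{1/2}XW_t^{1/2}$. Since $W_tg_t=g_t$, this operation preserves $M(E_t)$. In each round we may prescribe a subspace $V_0$ of dimension at most $3m$, to which the new chain vector is to be orthogonal.

**Algorithm ADV:**

**Step 0** Let $t=0$, $g_0=e_1$, $A_0=B_0=\hat A_0=0$, $W_0=I$ and $\mathcal A_0=\{0\}$.

**Step 1** (Answers) Answer the functionals of round $t+1$ by their values at $\hat A_t$. Let $(\ell_i)$ be the inner products with $\nabla\Phi(B_t)$ and with the elements of a basis of the range of $\mathcal L_{t+1}-\mathcal L_t$. There are at most $m+1$ of them.

**Step 2** (New weights) Apply Lemma 2.3 on $E_t$, with $L=\mathcal L_{t+1}$ and $\bar W=\min\{I,G(B_t)^{-1}\}$, the minimum being taken eigenvalue by eigenvalue. Call the results $W_{t+1}$ and $\mathcal A_{t+1}$.

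**Step 3** (Candidates) Let $T$ and $\mathcal A_t'$ be given by Lemma 2.2 for $g_t$ and $\mathcal A_t$. For $v\in E_t$ put $Y_v=vg_t^T+T(vg_t^T)$. Let $V$ be the subspace of all $v\in E_t$ such that

1. $W_t$ fixes $v$, $B_tv$ and $B_t^Tv$, and $W_{t+1}$ fixes $v$;
2. $v$ is orthogonal to $V_0$, and to all left and right singular vectors of $B_t$ with singular values above $\eta$;
3. $\ell_i(\widetilde Y_v)=0$ for all $i$.

**Step 4** (New link) Let $\mathcal B\subseteq M(E_t)$ be spanned by $\mathcal A_t'$ and the matrices representing the functionals $X\mapsto\ell_i(\widetilde X)$ on $M(E_t)$. Choose a unit vector $v\in V$ that is free for both $\mathcal B$ and $\mathcal A_{t+1}$. Let $T'$ be given by Lemma 2.2 for $v$ and $\mathcal B$. Let $X$ be the orthogonal projection of $B_t+T(vg_t^T)$ onto $\mathcal X_v\subseteq M(E_t)$. Put
$$D=T(vg_t^T)-X-T'X,\qquad g_{t+1}=v,\qquad B_{t+1}=B_t+\widetilde D,$$
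and define $A_{t+1}$ by (3.1).

**Step 5** (Exact consistency) Put $\hat A_{t+1}=\hat A_t+(I-\mathcal L_{t+1})(A_{t+1}-A_t)$. Increase $t$ by one. If $t<3m$, go to Step 1.

Properties (a)–(d) hold after Step 0. We now show that each round can be carried out and preserves them.

**Existence of the new vector (Steps 2–4)**

By (a) we have $\|B_t\|_F^2\le\Phi(B_t)\le3m$. So $B_t$ has at most $3m/\eta^2$ singular values above $\eta$. On the orthogonal complement of the corresponding left and right singular vectors, the quadratic form of $G(B_t)$ is at most that of $I$. Therefore $\mathrm{rank}(I-\bar W)\le6m/\eta^2$, and
$$\mathrm{rank}(I-W_{t+1})\le\frac{6m}{\eta^2}+\frac{4m^2}{\alpha n}\le\frac n{20}. \tag{3.2}$$

The codimension of $V$ in $R^n$ is thus at most
$$3m+4\cdot\frac n{20}+\Big(3m+\frac{6m}{\eta^2}\Big)+(m+1)\le\frac n2 .$$
By Lemma 2.2(ii) and the inequality $2(m+1)\le\alpha n$, the subspace $\mathcal B$ is $3\alpha$-balanced. By Lemma 2.1, a random unit vector of $V$ is free for both $\mathcal B$ and $\mathcal A_{t+1}$ with probability at least $1/3$. So $v$ exists, and (c) and (d) hold for $t+1$.

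**Decoupling (Step 4)**

Let $X_B$ be the projection of $B_t$ onto $\mathcal X_v$:
$$X_B=B_tvv^T+vv^TB_t-(v^TB_tv)vv^T.$$
By condition 1 we have $\widetilde X_B=X_B$, and the tilde operation commutes with the projection onto $\mathcal X_v$. The projection of $D$ onto $\mathcal X_v$ is $-X_B$. Hence $B_{t+1}$ has no component in $\mathcal X_v$, that is, $B_{t+1}\in M(E_{t+1})$.

Condition 2 gives $\|B_tv\|,\|B_t^Tv\|\le\eta$, and so $\|X_B\|_F\le2\eta$. By Lemma 2.2,
$$\|X\|_F\le4\eta,\qquad\|D\|_F\le10\eta. \tag{3.3}$$

**Consistency (Step 5)**

We have $A_{t+1}-A_t=\widetilde Z$, where
$$Z=vg_t^T+D=Y_v-(X+T'X),\qquad\|Z\|_F\le2.$$
The matrix $Y_v$ is orthogonal to $\mathcal A_t$. The matrix $X+T'X$ lies in $M(E_t)$ and is orthogonal to $\mathcal B\supseteq\mathcal A_t'$, so it is also orthogonal to $\mathcal A_t$. By (d), $\|\mathcal L_t\widetilde Z\|_F\le2\tau$.

Condition 3 and the definition of $\mathcal B$ give
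$$\ell_i(\widetilde Z)=0\quad\text{for all }i. \tag{3.4}$$
Therefore $\|\mathcal L_{t+1}\widetilde Z\|_F\le2\tau$, which proves the second part of (a). Step 5 gives $\mathcal L_{t+1}\hat A_{t+1}=\mathcal L_{t+1}\hat A_t$, so all answers are preserved exactly.

**The spectral norm**

Since $\nabla\Phi(B_t)=2B_t(I-B_t^TB_t)^{-1}$ belongs to $M(E_t)$, it is orthogonal to $vg_t^T$. So (3.4) implies $\langle\nabla\Phi(B_t),\widetilde D\rangle=0$. By (b) and (3.3),
$$\|G(B_t)^{1/2}\widetilde D\,G(B_t)^{1/2}\|_F\le2\|D\|_F\le20\eta<1/24.$$
Lemma 2.4 gives $\|B_{t+1}\|<1$ and $\Phi(B_{t+1})\le t+1$. It also gives, on the invariant subspace $E_t$,
$$W_{t+1}\preceq G(B_t)^{-1}\preceq2G(B_{t+1})^{-1}.$$
Together with (3.2) and condition 1, this proves (a) and (b) for $t+1$.

*Proof of Theorem 3.1.* Run the first $s$ rounds with $V_0=\{0\}$. From the resulting state, complete the run twice. The first time take $V_0=\{0\}$. The second time let $V_0$ be the span of the vectors $g_{s+1},\dots,g_{3m}$ from the first completion. Both final matrices $\hat A_{3m}$ agree with all the answers, so they generate the same adaptive information. ∎

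## 4 Complexity Analysis

We treat two cases together.

- In the *general case* all affine maps are allowed, and we put $k=\kappa$.
- In the *symmetric case*, used for Theorem 1.3, affine maps must have symmetric linear part, and we put $k=\sqrt\kappa$.

### 4.1 Affine maps

We call $(N,\Delta,\gamma)$ *resistant in dimension $d$* if the following holds. For every information of cardinality $N$ there are two allowed affine maps $a_0,a_1$ of $R^d$ with the same information, such that $\mathrm{Lip}\,a_i\le q-3\gamma$, $\|a_i(0)\|\le1$, and their fixed points lie in $\mathbb B^d$ at distance at least $\Delta$.

By the linear substitution $a\mapsto\lambda a(\cdot/\lambda)$, we may multiply the constant terms, the fixed points and $\Delta$ by any $\lambda>0$.

**Lemma 4.1** *(i) Let $d\ge n_0$, $m=\lfloor c_0d\rfloor$, $\nu=\max\{4/k,1/m\}$ and $\gamma=1/(128m^2)$. Then $(sm,e^{-\nu(s+1)},\gamma)$ is resistant for $0\le s\le m$.*

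*(ii) The triple $(1,1/8,1/16)$ is resistant in every dimension.*

*Proof.* (i) In the general case we associate with a matrix $A$ the map $x\mapsto\rho Ax+b$, where $\rho=e^{-\nu}$. Since $\nu\le2$, we have $q-\rho\ge\nu/3-\nu/4\ge4\gamma$.

In the symmetric case we use $x\mapsto\frac\rho2(A+A^T)x+b$, where $\rho=1/\cosh\nu$. Since $\nu^2\le8$, we have $q-\rho\ge\nu^2/10-\nu^2/16\ge4\gamma$.

Let $A$ be a chain matrix with chain $g_0=e_1,\dots,g_{3m}$, and let $b$ be a positive multiple of $e_1$. The fixed point is $z=\sum_jz_jg_j$, where in the two cases
$$z_j=z_0e^{-\nu j}\qquad\text{and}\qquad z_j=z_0\frac{\sinh(\nu(3m+1-j))}{\sinh(\nu(3m+1))}.$$
Correspondingly $b=z_0e_1$ and $b=(z_0-\rho z_1/2)e_1$. Fix $b$ so that $\|z\|=0.9$. Then $\|b\|\le1$, and $b$ does not depend on $A$.

In both cases $z_j\le z_0e^{-\nu j}$ for all $j$. Since $\nu m\ge1$, we also have $z_j\ge(1-e^{-2})z_0e^{-\nu j}$ for $j\le2m$. So the fixed points for the two chain matrices of Theorem 3.1 satisfy
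$$\|z-z'\|^2=2\sum_{j>s}z_j^2\ \ge\ 2(1-e^{-2})^3(0.9)^2e^{-2\nu(s+1)}\ >\ 1.04\,e^{-2\nu(s+1)}.$$
For sufficiently small $\delta$, the two indistinguishable matrices of that theorem give the required maps.

(ii) Consider the maps $x\mapsto\xi x+\beta e_1$ with $0\le\xi\le1/4$. If the functional does not depend on $\beta$, take $(\xi,\beta)=(0,0)$ and $(0,1/2)$.

Otherwise the functional is proportional to $\beta+\mu\xi$. Choose $\beta_0=\pm1/2$ with $\beta_0\mu\le0$, and put $\xi=1/(4+4|\mu|)$. The pairs $(0,\beta_0)$ and $(\xi,\beta_0-\mu\xi)$ have the same information. Their fixed points have norm at most 1 and are at distance $\xi|\beta_0-\mu|/(1-\xi)\ge1/8$. ∎

For $n\ge n_0$ we apply part (i) with $d=n$ and
$$s=\min\big\{m,\ \lfloor\nu^{-1}\ln\tfrac1{10\varepsilon}\rfloor-1\big\}.$$
By (1.4), the number under the floor sign is at least 2. So information of cardinality
$$sm\ \ge\ c\,n\min\{n,\ k\ln\tfrac1\varepsilon\} \tag{4.1}$$
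leaves two possible fixed points at distance at least $10\varepsilon$. For $n<n_0$ a lower bound of this order is trivial, since at least one functional is needed.

*Proof of Theorem 1.2.* The lower bound is (4.1). For the upper bound, use SI or read all $n^2+n$ coefficients. ∎

The bound (4.1) also holds for $F_n$. Fix a smooth odd function $\theta$ with
$$0\le\theta'\le1,\qquad|\theta|\le1/2,\qquad\theta(t)=t\ \text{ for }|t|\le1/4. \tag{4.2}$$
Scale the affine maps by $\lambda=1/4$, and replace $Ax+b$ by $A\psi(x)+b$, where $\psi(x)=\theta(\|x\|)x/\|x\|$. This substitution is linear in $(A,b)$. Since $\mathrm{Lip}\,\psi\le1$, it produces smooth members of $F_n$ with the same fixed points.

### 4.2 Restarting the adversary

Let $\mathcal S$ be the space of smooth maps $\Psi=(h,u):R^d\to R^d\times R$ with compact support in the open unit ball, normed by $\mathrm{Lip}$. In the symmetric case we also require that $u=0$ and that $h$ is a gradient. The extra component $u$ will produce the term $\ln\kappa$ in Theorem 1.1.

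The next lemma places a small copy of the whole problem among the maps that share given information.

**Lemma 4.2** *Let $(N,\Delta,\gamma)$ be resistant in dimension $d$, with $N\ge1$, $0<\Delta\le1$ and $0<\gamma\le1/16$. There is $r\in(0,1/2]$ with*
$$\ln(1/r)\le\ln(1/\Delta)+C\ln(N/\gamma)$$
*for which the following holds. To every finite dimensional subspace $\mathcal E\subset\mathcal S$ there corresponds a finite dimensional subspace $\mathcal E^+\subset\mathcal S$. For every information of cardinality $N$ on $\mathcal E^+$ there are a point $w$ with $\|w\|+r\le1$ and an affine map $\Psi\mapsto\Psi^+$ from $\mathcal E$ to $\mathcal E^+$, such that*

1. *the information of $\Psi^+$ does not depend on $\Psi$;*
2. *$\mathrm{Lip}\,\Psi\le q$ implies $\mathrm{Lip}\,\Psi^+\le q$;*
3. *$\Psi^+(w+ry)=(w,0)+r\Psi(y)$ for $\|y\|\le1$.*

*Proof.* Take $\sigma,\zeta_0,\zeta_1$ from Lemma 2.6, and put
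$$\lambda=\frac{\gamma\sigma}{C_1},\quad J=\Big\lceil\frac{4N}\gamma\Big\rceil,\quad K=JN+1,\quad R=\frac{\lambda\Delta}{4K},\quad r=\sigma R .$$
The bound on $\ln(1/r)$ follows.

*The space $\mathcal E^+$.* For an allowed affine map $a(y)=Ay+b$ put
$$[a]=(\Theta_{\zeta_0}A+\Gamma b,\ 0)\in\mathcal S.$$
This is linear in $a$ and equals $(a,0)$ for $\|y\|\le\sigma$. If $\|A\|\le q-3\gamma$ and $\|b\|\le\lambda$, then
$$\mathrm{Lip}\,[a]\le(1+\gamma)(q-3\gamma)+\gamma\le q-\gamma. \tag{4.3}$$

Let $\mathcal Y\subset\mathcal S$ be the finite dimensional space of maps
$$p(y)=\big((\Theta_{\zeta_1}A)(y)-Ay+(\Gamma e)(y),\ 0\big)+\sigma\Psi(y/\sigma), \tag{4.4}$$
where $A$ is an allowed matrix, $e\in R^d$ and $\Psi\in\mathcal E$. For a point $w$, let $\mathcal Y_w$ consist of the maps $p_w(y)=R\,p((y-w)/R)$ with $p\in\mathcal Y$.

Fix a finite $\gamma R/(2C_1)$-net in the ball $2\lambda\mathbb B^d$. Let $\mathcal E^+$ be spanned by all maps $[a]$ and all spaces $\mathcal Y_w$ with $w$ in the net.

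*Choice of the ball.* Given the information, restrict it to the maps $[a]$. Resistance, scaled by $\lambda$, gives two maps $a_0,a_1$ with the same answers. Let $L=(L_1,\dots,L_N)$ be the functionals used on them. Every element of $\mathcal E^+$ with the same value of $L$ generates the same adaptive information.

In particular, this applies to $[a]$ for every convex combination $a$ of $a_0$ and $a_1$. The fixed points of these combinations form a continuous path. On it choose $K$ points at distances $j\lambda\Delta/K$, $1\le j\le K$, from the fixed point of $a_0$. They lie in $2\lambda\mathbb B^d$ and are at least $4R$ apart.

Let $w_1,\dots,w_K$ be nearest net points. The balls of radius $R$ about these points are disjoint and lie in $\sigma\mathbb B^d$.

Apply Lemma 2.5 to the spaces $\mathcal Y_{w_j}$ and the restrictions of $L$. We obtain a center $w=w_i$ and a linear map $T$ from $\mathcal Y_w$ to the sum of the other spaces, with
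$$L(p_w+Tp_w)=0,\qquad\mathrm{Lip}(Tp_w)\le\frac\gamma4\,\mathrm{Lip}\,p. \tag{4.5}$$
Here we used that the Lipschitz constant of a sum of smooth maps with disjoint supports is the largest of their constants.

*The embedding.* Let $a(y)=Ay+b$ be the convex combination whose fixed point was rounded to $w$. Put $e=(w-a(w))/R$, so that $\|e\|\le\gamma/C_1$. For $\Psi\in\mathcal E$ define $p$ by (4.4) with this $A$ and $e$, and let
$$\Psi^+=[a]+p_w+Tp_w.$$
This is affine in $\Psi$, and property 1 follows from (4.5). For $\|y\|\le1$ we have
$$\Psi^+(w+Ry)=\big(a(w)+R(\Theta_{\zeta_1}A)(y)+R(\Gamma e)(y),\ 0\big)+r\Psi(y/\sigma). \tag{4.6}$$
For $\|y\|\le\sigma$ the first term equals $(w,0)$, which gives property 3.

Suppose now that $\mathrm{Lip}\,\Psi\le q$. We bound the Jacobian of $\Psi^+$ at $w+Ry$ in three regions.

- For $\|y\|<\sigma$ its norm is at most $q$, by property 3.
- For $\sigma\le\|y\|\le1$ the last term of (4.6) vanishes. The norm is at most $(1+\gamma)(q-3\gamma)+\gamma\le q$.
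- For $\|y\|>1$ we have $\Psi^+=[a]+Tp_w$. Since $\mathrm{Lip}\,p\le4$, the norm is at most $q$ by (4.3) and (4.5).

This proves property 2. ∎

The lemma can be iterated. After the first $N$ functionals, the remaining ones induce information on $\Psi$, and the first $N$ impose no condition on $\Psi$. By induction, for every $j\ge1$ the conclusion of the lemma holds with $jN$ and $r^j$ in place of $N$ and $r$.

We shall take $d=n-1$ or $d=n$. We use Lemma 4.1(i) with $s=m$ if $d\ge n_0$, and Lemma 4.1(ii) otherwise. In both situations
$$cn^2\le N\le n^2,\qquad\ln(1/r)\le C(n/k+\ln n). \tag{4.7}$$

### 4.3 Total cost

*Proof of Theorem 1.1.* We use the general case with $d=n-1$. Write points of $R^n$ as $(y,t)$. With $\theta$ as in (4.2), associate with $\Psi=(h,u)\in\mathcal S$ the smooth map
$$f_\Psi(y,t)=\Big(\tfrac12h(2y),\ \ q^2\theta(t)+\tfrac12\sqrt{1-q^2}\,u(2y)\Big).$$
It depends affinely on $\Psi$.

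Suppose that $\mathrm{Lip}\,\Psi\le q$. The inequality $(q^2a+\sqrt{1-q^2}\,b)^2\le q^2a^2+b^2$ shows that $f_\Psi$ is a $q$-contraction. Since $\Psi$ vanishes on the unit sphere, $\|\Psi\|\le1$ everywhere, and the same inequality gives $\|f_\Psi\|^2\le1/2$. Thus $f_\Psi\in F_n$.

Let $y^*$ be the fixed point of $h$. The last coordinate $t^*$ of the fixed point of $f_\Psi$ solves
$$t-q^2\theta(t)=\tfrac12\sqrt{1-q^2}\,u(y^*). \tag{4.8}$$
The left side is odd and strictly increasing, and it equals $(1-q^2)t$ for $|t|\le1/4$.

Apply the iterated Lemma 4.2 to the span of $(0,\chi)$. The maps $(0,\pm\chi/6)$ have Lipschitz constant at most $1/2\le q$. So for every information of cardinality $jN$ we obtain two indistinguishable maps $f_\Psi\in F_n$ with $u(y^*)=\pm r^j/6$.

If $r^j\ge24\varepsilon\sqrt{1-q^2}$, then (4.8) gives $t^*\ge2\varepsilon$ for one map and $t^*\le-2\varepsilon$ for the other. No point is an $\varepsilon$-approximation for both.

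Put $\Lambda=\ln(1/\varepsilon)+\ln\kappa$. Under (1.4) we have $24\varepsilon\sqrt{1-q^2}\le e^{-\Lambda/2}$. We may therefore take $j=\lfloor\Lambda/(2\ln(1/r))\rfloor$, and (4.7) gives
$$\mathrm{comp}(n,\varepsilon,q)\ \ge\ \frac{c\,n^2\Lambda}{n/\kappa+\ln n}-n^2. \tag{4.9}$$

If $\kappa\ln(1/\varepsilon)\le n$, the theorem follows from (4.1). Otherwise (4.1) gives $\mathrm{comp}(n,\varepsilon,q)\ge cn^2$. Adding a suitable multiple of this inequality to (4.9), we obtain
$$\mathrm{comp}(n,\varepsilon,q)\ \ge\ c\,n^2\Big(1+\frac{\Lambda}{n/\kappa+\ln n}\Big)\ \ge\ \frac c2\min\Big\{n\kappa\ln\tfrac1\varepsilon,\ n^2\Big(1+\frac\Lambda{\ln n}\Big)\Big\}.\qquad∎$$

*Proof of Theorem 1.3.* We use the symmetric case with $d=n$ and $q=(Q-1)/(Q+1)$, so that $\kappa=(Q+1)/2$. With a smooth gradient map $h$ associate
$$\varphi_h(x)=\kappa\Big(\tfrac12\|x\|^2-\int_0^1h(tx)^Tx\,dt\Big).$$
This is affine in $h$. If $\mathrm{Lip}\,h\le q$, then $I\preceq\nabla^2\varphi_h\preceq QI$, and the minimizer of $\varphi_h$ is the fixed point of $h$. Hence (4.1) is a lower bound, with $k=\sqrt\kappa$.

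The gradient maps $\pm\Gamma e_1/(2C_1)$ have Lipschitz constant at most $1/2$ and fixed points $\pm e_1/(2C_1)$. By the iterated Lemma 4.2, information of cardinality $jN$ leaves two possible minimizers in $\mathbb B^n$ at distance $r^j/C_1$. By (4.7), the number of functionals needed is at least
$$\frac{c\,n^2\ln(1/\varepsilon)}{n/\sqrt\kappa+\ln n}-Cn^2 .$$
We combine this with (4.1) as in the preceding proof. ∎

### 4.4 Conclusions

The results have the following consequences and limitations.

1. In the range (1.4), no choice of linear data lets a deterministic algorithm improve on the better of SI and IE by more than $\mathrm O(\ln n)$ in the worst case. For $n\ge\kappa\ln\kappa$ the possible gain is only a constant factor.

2. A point with residual at most $\delta$ is a $\kappa\delta$-approximation. For $\delta\le10^{-4}/2$, take $\kappa=10^{-4}/\delta$ in Theorem 1.1. It follows that reaching residual $\delta$ for all nonexpansive self-maps of $\mathbb B^n$, $n\ge2$, deterministically requires
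$$\Omega\Big(\min\Big\{\frac n\delta,\ n^2\Big(1+\frac{\ln(1/\delta)}{\ln n}\Big)\Big\}\Big)$$
linear functionals.

3. We have not closed the gap of $\ln n$ for mildly contractive maps. It arises because each restart shrinks the ball by a power of $n$. It is open whether nonlocal functionals can actually save this factor over the IE algorithm.

4. The hard maps are smooth, but we impose no uniform bounds on their higher derivatives. Theorems 1.1 and 1.3 therefore do not conflict with the fast local convergence of Newton's method under such bounds.

5. Algorithm ADV chooses the input after seeing the functionals. Whether the same lower bounds hold for randomized algorithms remains open.

## References

[1] Basu, A., Kerger, P. and Molinaro, M., Tight lower bounds for the bit and inner product oracle for constrained convex optimization, preprint (2025)

[2] Chou, A.W., On the optimality of Krylov information, *J. Complexity* 3, 26-40 (1987)

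[3] Diakonikolas, J., Guzmán, C. and Martínez-Rubio, D., Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps, arXiv:2612.31196 (2026)

[4] Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N. and Gasnikov, A., Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems, arXiv:2610.00345 (2026)

[5] Forster, J., A linear lower bound on the unbounded error probabilistic communication complexity, *J. Comput. System Sci.* 65, 612-625 (2002)

[6] Gurvits, L., Classical complexity and quantum entanglement, *J. Comput. System Sci.* 69, 448-484 (2004)

[7] Huang, Z., Khachiyan, L. and Sikorski, K., Approximating fixed points of weakly contracting mappings, *J. Complexity* 15, 200-213 (1999)

[8] Huang, Z. and Sikorski, K., An interior ellipsoid algorithm for fixed points, Department of Computer Science, University of Utah.

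[9] Jang, U. and Ryu, E.K., Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947 (2026)

[10] Nemirovsky, A., On optimality of Krylov's information when solving linear operator equations, *J. Complexity* 7, 121-130 (1991)

[11] Nemirovsky, A. and Yudin, D., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] Nesterov, Y., *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] Nesterov, Y. and Nemirovskii, A., *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[14] Obozov, M. and Gasnikov, A., Optimal oracle complexity across all dimensions with quadratic work per iteration, arXiv:2612.37288 (2026)

[15] Park, J. and Ryu, E.K., Exact optimal accelerated complexity for fixed-point iterations, *Proc. 39th International Conference on Machine Learning* (2022)

[16] Sikorski, K., Bisection is optimal, *Numer. Math.* 40, 111-117 (1982)

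[17] Sikorski, K., Tsay, C.W. and Woźniakowski, H., An ellipsoid algorithm for the computation of fixed points, *J. Complexity* 9, 181-200 (1993)

[18] Traub, J.F. and Woźniakowski, H., On the optimal solution of large linear systems, *J. ACM* 31, 545-559 (1984)
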